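# When Are Cascading Failures Independent Cascades? The Scaling Limit of Overloads in Two-Dimensional Power Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading failures in power grids are commonly predicted with memoryless diffusion models, such as branching processes, influence graphs and Independent Cascades (IC). In this paper, we study whether these models follow from Kirchhoff's laws. We consider the DC overload cascade with random line margins and show that, on any topology, an explicit IC model bounds it from above, up to an explicit error. We then find the exact scaling limit of the cascade on large doubly periodic grids with an arbitrary cell. The limit is a new process, in which failure rates are governed by the perimeters of convex hulls of planar random walks. Except in one degenerate case, no memoryless model approximates it, and its sharp critical point lies strictly above that of the bounding IC model. Its critical behavior depends on one vector, the mean dipole moment of a failing line. If this vector is nonzero, the cascade has the power law of a critical branching process. If it vanishes, as in symmetric grids with local generation, the critical tail is heavier by a power.

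## 1 Introduction

Diffusion models were developed for rumors, epidemics and viral marketing [2], and they are now also used for *cascading failures* (CFs) in power grids. Transmission lines are the nodes of a diffusion graph, and each failed line has one chance to bring down each other line [4, 5]. Xiang et al. [1] make the contagion probabilities functions of physical features, so that a model trained on one grid can be applied to unseen ones.

This approach assumes that an overload cascade behaves like a memoryless contagion, and there are reasons for doubt. Flows depend nonlinearly on the whole set of failed lines. An outage also relieves some lines while it loads others, so two outages can cancel. More training data cannot correct a model that is wrong in this way.

We test the assumption by deriving the cascade law from the power flow equations. Our contributions are the following.

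- **Every topology.** An IC model with explicit physical weights contains the DC cascade, up to an error that vanishes when individual interactions are weak (Theorem 4.1).
- **Scaling limit.** On doubly periodic grids, the DC cascade converges to an explicit *hull cascade* (Theorem 4.4). This is our main result.
- **Validity of diffusion models.** A memoryless model is asymptotically exact if and only if the dipole moments of all vulnerable lines point in the same direction (Theorem 4.5).
- **Criticality.** The limit has a sharp phase transition with two different kinds of critical behavior. Branching processes capture only one of them (Theorem 5.2).

## 2 Related Work

*Stochastic models.* The closest rigorous result concerns the CASCADE model of Dobson, Carreras and Newman. Margins are random, each failure adds the same load to every component, and the cascade is approximately a Poisson branching process [6, 7]. That model has no network. Influence graphs [4, 5] and the hyperparametric model [1, 3] have a network, but are fitted to cascade traces. Hines, Dobson and Rezaei [4] mention the derivation of their model from engineering data as a possibility, and do not pursue it.

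*Power flow analysis.* The formulas for flows after one or several outages are classical; see [8]. Strake et al. [9] describe a single outage in a regular lattice as a dipole field. Heavy-tailed blackouts have been derived rigorously from heavy-tailed demands [10, 11], whereas our base flows are bounded. To our knowledge, no scaling limit or critical exponent was known for a cascade driven by Kirchhoff's laws on a two-dimensional grid with bounded loads.

*Avalanches.* For the random fuse model, mean-field exponents were conjectured in [12] and disputed numerically in [13]. Those works load the network gradually until rupture. We study one outage in an intact network, and do not settle their question. The growth of the number of triggered events with system size appears in the stability argument of [14], and renormalization in the logarithm of distance goes back to Levitov [15].

*Tools.* We use harmonic embeddings [16], differential inequalities in the style of [17], a relative entropy comparison as in [18], and a martingale inequality of Burkholder and Gundy [19], whose required case we reprove.

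## 3 Diffusion Model

### 3.1 Classic Diffusion Models

A cascade is a sequence of disjoint sets $\mathcal V_0,\mathcal V_1,\dots$ of lines, where $\mathcal V_0$ consists of one seed. We write $F_t=\mathcal V_0\cup\dots\cup\mathcal V_t$.

**IC model:** Each $u\in\mathcal V_t$ independently activates each $v\notin F_t$ with probability $p_{uv}$.

**Memoryless models:** More generally, a model is *memoryless* if $\mathcal V_{t+1}=O_t\setminus F_t$, where the law of the random set $O_t$, given the past, depends only on $t$ and $\mathcal V_t$. This includes every IC model and the influence graphs of [4].

### 3.2 Adaptation to Power Grids

**Power flow:** A grid is a finite connected graph. Line $e$ joins bus $e^-$ to bus $e^+$ and has susceptance $b_e>0$. Let
$$(\nabla\phi)_e=\sqrt{b_e}\,\big(\phi(e^+)-\phi(e^-)\big),$$
and let $\Pi$ be the orthogonal projection onto the range of $\nabla$. We divide the flow on each line by $\sqrt{b_e}$. The DC flow $f$ is then the vector in the range of $\nabla$ whose divergence $\nabla^*f$ is prescribed by the injections. Lines are oriented so that $f\ge0$.

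We write $f^F$ for the flow after the lines in $F$ are removed. If the grid splits, any rebalancing rule may be used.

**Margins:** Only lines in a set $\mathcal V$, called *vulnerable*, can fail. Line $v\in\mathcal V$ has capacity $f_v+\xi_v$, where the $\xi_v$ are independent exponential variables of rate $\beta_v$. For a constant $K\ge1$, we assume
$$1/K\le f_v\le K,\qquad \Pi_{vv}\le1-1/K\qquad(v\in\mathcal V).\tag{1}$$
The second condition says that no vulnerable line is nearly a bridge. The outage of $u$ alone changes the flow on $v\neq u$ by $\Pi_{vu}q_u$, where $q_u=f_u/(1-\Pi_{uu})$.

**Three cascades:** We use the same seed and margins for three processes. A line $v\in\mathcal V\setminus F_t$ fails at time $t+1$ if $\xi_v$ is smaller than the following quantity.

| Process | Overload of $v$ |
|---|---|
| DC cascade | $\lvert f_v^{F_t}\rvert-f_v$ |
| Linear cascade | $\ell_v(F_t)=\sum_{u\in F_t}\Pi_{vu}q_u$ |
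| Kirchhoff IC | $\sum_{u\in F_t}(\Pi_{vu}q_u)_+$ |

The first is the physical process. Since exponential variables are memoryless, the third is the threshold form [2] of the IC model with
$$p_{uv}=1-e^{-h_{uv}},\qquad h_{uv}=\beta_v(\Pi_{vu})_+\,q_u .$$
For $h_{uv}>0$, this is within $h_{uv}^2$ of the logistic function of $\log\beta_v+\log\Pi_{vu}+\log q_u$. Kirchhoff IC is thus essentially the hyperparametric model of [1] with three features.

### 3.3 Two-Dimensional Grids

**Periodic grid:** Let $G$ be an infinite connected grid on which $\mathbb Z^2$ acts freely, with finitely many orbits of buses and lines. Orbits of lines are called *types*. The susceptances, the flow $f$, the set $\mathcal V\ne\emptyset$ and given weights $\kappa_v>0$ are periodic. The cell is otherwise arbitrary and need not be planar.

**Moments:** Place the buses periodically in $\mathbb C=\mathbb R^2$ by a map $X$ with $\nabla^*\nabla X=0$ [16]. Put $x_e=X(e^-)$ and $z_e=(\nabla X)_e$. After a linear change of coordinates,
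$$\sum_{\text{types }e}\langle\omega,z_e\rangle^2=|\omega|^2\qquad(\omega\in\mathbb R^2).\tag{2}$$
Let $A$ be the area of a cell, and let $\Pi^\infty$ be the projection onto the closure of $\nabla\ell^2$. We assume that each vulnerable line lies on a cycle and has $f_e>0$ and $z_e\ne0$. Its *moment* is
$$m_e=\frac{f_e\,z_e}{1-\Pi^\infty_{ee}}\in\mathbb C .$$

Scale $\kappa$ so that $\mu_e=\kappa_e|z_e|/\pi$ is a probability distribution on vulnerable types. For the moment $m$ of a type drawn from $\mu$, set
$$a=\mathbb E|m|,\qquad \nu=|\mathbb Em|,\qquad \sigma^2=\mathbb E|m-\mathbb Em|^2 .$$
The grid is *aligned* if $\nu=a$, that is, if all moments point in the same direction. It is *balanced* if $\nu=0$. By (2), a grid in which every line is vulnerable is never aligned.

**Finite grids:** Let $G_L$ be any grid with $O(L^2)$ lines that agrees with $G$ on the buses with $|X|\le L$ and on all lines incident to them. Elsewhere it is arbitrary, subject to (1) and $\kappa_v\le K$. For fixed $r>0$, we take
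$$\beta_v=\varepsilon\kappa_v,\qquad\varepsilon=r/\log L .$$
This is the regime in which one outage causes a number of further outages of order one. The seed has a type drawn from $\mu$, and is uniform among the lines of that type with $|x_u|\le L/4$.

## 4 Validity of the Diffusion Model

In this section, we compare the three cascades and identify the limit of the physical one. All proofs are in the appendix. We begin with arbitrary grids satisfying (1). Let
$$\bar\beta=\max_v\beta_v,\qquad R=\max_{u\in\mathcal V}\sum_{v\in\mathcal V}\beta_v|\Pi_{vu}| .$$

**Theorem 4.1 (Every topology).** *At all times, the failed set of the linear cascade is contained in that of Kirchhoff IC. For every $k\ge1$, with probability at least*
$$1-5K^7(1+R)^2\,\bar\beta\,k^3,$$
*the DC and linear cascades coincide until they stop or first exceed $k$ failures, that step included.*

Thus, if $\bar\beta\to0$ with $K$ and $R$ bounded, IC is asymptotically conservative. To find how much it overestimates, we need the far field of an outage. In $G_L$, put
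$$\Gamma_{vu}=-\frac A{2\pi}\,\mathrm{Re}\,\frac{z_uz_v}{(x_v-x_u)^2}$$
if $v$ is a line of the periodic part with $|x_v|\le L$ and $|x_v-x_u|\ge1$. Put $\Gamma_{vu}=0$ otherwise.

**Lemma 4.2 (Dipole field).** *Uniformly over lines $u$ with $|x_u|\le L/2$,*
$$\sum_v|\Pi_{vu}-\Gamma_{vu}|=O(1),\qquad \Pi_{uu}=\Pi^\infty_{uu}+O(1/L).$$

From far away, a group of failed lines acts as one dipole whose moment is the sum of their moments. A distant line feels a projection of this sum, and it can fail only when the projection reaches a new maximum. For a planar path $0=M(-1),M(0),\dots,M(t)$, integrating that maximum over directions gives
$$W(t)=\frac12\int_0^{2\pi}\max_{-1\le j\le t}\langle M(j),e^{i\vartheta}\rangle\,d\vartheta .\tag{3}$$
By Cauchy's formula, $W(t)$ is half the perimeter of the convex hull of the path. It is at least the diameter of the path, and
$$0\le W(t)-W(t-1)\le|M(t)-M(t-1)|.\tag{4}$$

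**Definition 4.3 (Hull cascade).** The hull cascade $H_r$ is a random rooted tree. Each vertex $u$ has a birth time, a scale $s_u$, and a type drawn independently from $\mu$ at birth, with moment $m_u$. The root has time $0$ and scale $r$.

For $s\le s_u$, the *cluster* $\mathcal C(u,s)$ consists of $u$, its children of scale less than $s$, and all their descendants. Let $M_{\mathcal C}(t)$ be the sum of the moments of the members of $\mathcal C$ born by time $t$, and define $W_{\mathcal C}(t)$ by (3).

At time $t+1$, every existing vertex $u$ independently receives new children. Their scales form a Poisson process on $(0,s_u)$ with intensity
$$\big(W_{\mathcal C(u,s)}(t)-W_{\mathcal C(u,s)}(t-1)\big)\,ds .$$
Give each edge the scale of its child, and let $d(u,v)$ be the largest scale on the path from $u$ to $v$.

**Theorem 4.4 (Scaling limit).** *Fix $r>0$ and $t\ge0$, and let $L\to\infty$. The lines that fail by time $t$ in the DC cascade on $G_L$, with their types, failure times and distances $\varepsilon\log|x_u-x_v|$, converge in law to the vertices of $H_r$ born by time $t$, with their types, birth times and distances $d(u,v)$.*

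*The generation sizes and types of Kirchhoff IC converge to those of a Galton–Watson process in which a vertex of moment $m$ has $\mathrm{Poisson}(r|m|)$ children, with types drawn from $\mu$.*

In particular, a first-generation failure lies at distance $L^{U+o(1)}$ from the seed, with $U$ uniform on $[0,1]$. This quantifies the non-local propagation that motivates [1, 4].

**Theorem 4.5 (Memoryless models).** *Fix $r>0$.*

1. *If the grid is aligned, then for every $t$ the DC cascade and Kirchhoff IC coincide up to time $t$ with probability tending to $1$.*
2. *Otherwise there is $c>0$ such that, for all large $L$, the law of $(\mathcal V_0,\mathcal V_1,\mathcal V_2)$ in the DC cascade is at total variation distance at least $c$ from its law in every memoryless model.*

## 5 Criticality

Let $N_r$ be the total size of $H_r$, let $W_r$ be the final value of (3) for the whole tree, and let $\chi(r)=\mathbb EN_r$. By Theorem 4.4, the probability that the DC cascade has at least $k$ failures tends to $\mathbb P(N_r\ge k)$.

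The hull cascade has long memory in time, but it is a Markov process in the scale $r$. Our analysis rests on the resulting identity.

**Lemma 5.1 (Growth in scale).** *Let $\Phi\ge0$ be nondecreasing, with $\Phi(\infty)=\lim_n\Phi(n)$. Let $N_s'$ be an independent copy of $N_s$. Then*
$$\mathbb E\Phi(N_r)=\Phi(1)+\int_0^r\mathbb E\big[W_s\big(\Phi(N_s+N_s')-\Phi(N_s)\big);\,N_s<\infty\big]\,ds .$$

The limit of Kirchhoff IC is critical at $r=1/a$. Below that point its mean size is $1/(1-ar)$, and at that point its tail is $\Theta(k^{-1/2})$. The physical limit behaves as follows.

**Theorem 5.2 (Phase transition).** *Let $r_c=\sup\{r:\chi(r)<\infty\}$.*

1. *We have $1/a\le r_c<\infty$, and $r_c=1/a$ if and only if the grid is aligned. For every $r>r_c$, $\mathbb P(N_r=\infty)>0$.*
2. *If $\nu>0$, then $r_c\le1/\nu$, and*
$$\chi(r)\sim\frac1{\nu\,(r_c-r)}\quad(r\uparrow r_c),\qquad\mathbb P(N_{r_c}\ge k)=\Theta(k^{-1/2}).$$
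3. *If $\nu=0$, there are constants $c,C,\gamma,\eta>0$ such that, for $r<r_c$ and $k\ge1$,*
$$\frac1{\pi^2\sigma^2(r_c-r)^2}\le\chi(r)\le\frac C{(r_c-r)^\gamma},\qquad\mathbb E\min(N_{r_c},k)\ge c\,k^{1/2+\eta}.$$

For $1/a<r<r_c$, IC therefore predicts unbounded cascades while the physical limit has finite mean. In a balanced grid, IC errs in both directions. It places the transition too early, and it understates how fast risk grows near the transition.

## 6 Overall Solution

After dividing scales by $r$, the limit depends on the grid only through the law of $rm$. This gives a precise form of the transfer to unseen configurations sought in [1]. Once the margin rates are known, the limit for a new periodic topology or dispatch requires no new traces.

**Algorithm 1: Predicting CFs on an unseen periodic grid**

*Input:* one cell with its susceptances, flows and margin rates, and the size $L$.

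1. Compute $X$, the moments $m_e$, the law $\mu$ and the parameter $r$.
2. Use $\nu$ to determine which case of Theorem 5.2 applies.
3. Simulate $H_r$ to obtain the limiting sizes, durations and distances.

For example, consider a box of the square lattice with identical lines, in which every vulnerable line carries the same flow.

| Dispatch | $\nu/a$ | Critical point | Critical tail |
|---|---|---|---|
| Flow along rows, only rows vulnerable | $1$ | $ar_c=1$ | $k^{-1/2}$ |
| Equal flows east and north | $1/\sqrt2$ | $1<ar_c\le\sqrt2$ | $k^{-1/2}$ |
| Checkerboard of generators and loads | $0$ | $1<ar_c<\infty$ | heavier by a power |

The last two grids have the same topology, the same flow magnitudes and the same limiting IC size law. Their physical cascades have different critical exponents.

## 7 Conclusion

We derived the law of the DC overload cascade on large periodic grids and characterized when a memoryless diffusion reproduces it. The results assume DC flow and independent exponential margins. The small parameter is $1/\log L$, so convergence is slow, and statements about tails take $L\to\infty$ first. In particular, we do not claim that a supercritical cascade destroys a positive fraction of the grid. Its size, the exact exponents in the balanced case, and the limit on non-periodic grids remain open.

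## A Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Proof of Theorem 4.1

Containment follows by induction on $t$, since $\ell_v(F)\le\sum_{u\in F'}(\Pi_{vu}q_u)_+$ whenever $F\subseteq F'$.

For the coupling we prove slightly more. Fix a set $U\subseteq\mathcal V$, take the maximum defining $R$ over $u\in U$ only, and stop also when the linear cascade leaves $U$. The theorem is the case $U=\mathcal V$.

Below, $F_t$ refers to the linear cascade. Let $\mathcal T$ be the set of times with $\mathcal V_t\ne\emptyset$, $|F_t|\le k$ and $F_t\subseteq U$. It has at most $k$ elements.

Put $\lambda_v(t)=\max(0,\ell_v(F_0),\dots,\ell_v(F_t))$. Given the history up to time $t$, the surviving margins are independent, and $\xi_v-\lambda_v(t-1)$ is exponential with rate $\beta_v$. Hence survivors fail independently at time $t+1$, with probabilities
$$p_v=1-e^{-h_v},\qquad h_v=\beta_v\big(\lambda_v(t)-\lambda_v(t-1)\big)\le\beta_v|\ell_v(\mathcal V_t)|.\tag{5}$$

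**Step 1: failed lines interact weakly.** Let $I(F)$ be the sum of $|\Pi_{uv}|$ over ordered pairs $u\ne v$ in $F$, and let $I^*=\max_{t\in\mathcal T}I(F_t)$. Since $\Pi$ is a projection and $q_u\le K^2$, for $t\in\mathcal T$ we have
$$\|p\|_2\le K^2\bar\beta\,|\mathcal V_t|,\qquad\|p\|_1\le K^2Rk .$$
Columns of $\Pi$ have norm at most $1$, so $\sum_vp_v|\Pi_{vu}|\le\|p\|_2$ for every $u$. The conditional mean of $I(F_{t+1})-I(F_t)$ is therefore at most $(2k+\|p\|_1)\|p\|_2$. Summing over $\mathcal T$ gives
$$\mathbb EI^*\le2K^4(1+R)\bar\beta k^2 .$$

**Step 2: weak interaction makes flows additive.** Let $F\subseteq U$ satisfy $|F|\le k$ and $I(F)\le1/(2K)$. Write $\mathrm{Id}-\Pi_{FF}=D-O$, where $D$ is the diagonal part. Then $\|D^{-1}O\|_{\infty\to\infty}\le1/2$, so the matrix is invertible. It follows that $F$ contains no cut, since a cut would give a nonzero gradient supported on $F$.

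The vector $\tilde q=(\mathrm{Id}-\Pi_{FF})^{-1}f_F$ satisfies $\tilde q=q_F+D^{-1}O\tilde q$. Hence
$$\|\tilde q\|_\infty\le2K^2,\qquad\|\tilde q-q_F\|_1\le2K^3I(F).$$
Extend $\tilde q$ by zero. The vector $f+\Pi\tilde q-\tilde q$ vanishes on $F$, is a gradient off $F$, and has the divergence of $f$. It is therefore $f^F$.

The function $x\mapsto(|f_v+x|-f_v)_+$ is $1$-Lipschitz, and it differs from $x_+$ by $(-x-2f_v)_+\le x^2/(8f_v)$. Also $\sum_v\ell_v(F)^2\le K^4k$. Thus
$$\sum_{v\in\mathcal V\setminus F}\beta_v\Big|(|f^F_v|-f_v)_+-\ell_v(F)_+\Big|\le2K^3R\,I(F)+K^5\bar\beta k .\tag{6}$$

**Step 3: coupling.** If the cascades first differ at time $t+1$, some surviving margin lies between the two quantities compared in (6), with $F=F_t$. The conditional density of $\xi_v$ is at most $\beta_v$. So the probability of a first difference at a time $t+1$ with $t\in\mathcal T$ is at most
$$\mathbb P\big(I^*>1/(2K)\big)+2K^3Rk\,\mathbb EI^*+K^5\bar\beta k^2\le5K^7(1+R)^2\bar\beta k^3.\qquad\square$$

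### A.2 Proof of Lemma 4.2

**Step 1: the infinite grid.** The Fourier transform turns $\nabla$ into the finite matrices
$$(\nabla_\omega\phi)_e=\sqrt{b_e}\,\big(e^{i\langle\omega,X(e^+)-X(e^-)\rangle}\phi(e^+)-\phi(e^-)\big),$$
acting on functions of bus orbits. If $\Pi_\omega$ projects onto the range of $\nabla_\omega$, then with $y=x_v-x_u$,
$$\Pi^\infty_{vu}=\frac A{4\pi^2}\int e^{i\langle\omega,y\rangle}\,\Pi_\omega(v,u)\,d\omega,$$
where the integral is over the dual torus. Since $G$ is connected, $\nabla_\omega$ is injective at every nonzero point of this torus. So the integrand is smooth away from $0$.

Near $0$, the projection $P_\omega$ onto $\nabla_\omega(\mathbf 1^\perp)$ is smooth. Put $g_\omega=(\mathrm{Id}-P_\omega)\nabla_\omega\mathbf 1$, so that
$$\Pi_\omega=P_\omega+g_\omega g_\omega^*/\|g_\omega\|^2 .$$
Harmonicity of $X$ says that $(\langle\omega,z_e\rangle)_e$ is orthogonal to the range of $\nabla_0$. Hence $g_\omega(e)=i\langle\omega,z_e\rangle+O(|\omega|^2)$. By (2) and the smoothness of $g_\omega$,
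$$\Pi_\omega(v,u)=P_\omega(v,u)+\frac{\langle\omega,z_u\rangle\langle\omega,z_v\rangle}{|\omega|^2}+E(\omega),\qquad|\partial^\alpha E(\omega)|\le C_\alpha|\omega|^{1-|\alpha|}.$$

Insert a smooth cutoff around $0$. Smooth terms contribute rapidly decaying functions of $y$. By integration by parts, the dyadic piece of $E$ at $|\omega|\approx\rho$ contributes $O(\rho^3\min(1,(\rho|y|)^{-4}))$, and these sum to $O(|y|^{-3})$. The middle term contributes $\frac A{2\pi}\partial_{z_u}\partial_{z_v}\log|y|$, up to a rapidly decaying error. Therefore
$$\Pi^\infty_{vu}=-\frac A{2\pi}\,\mathrm{Re}\,\frac{z_uz_v}{y^2}+O(|y|^{-3}).\tag{7}$$

**Step 2: the finite grid.** Write $\Pi^\infty\delta_u=\nabla\phi$, so that $\nabla^*\nabla\phi=\nabla^*\delta_u$. Any two buses of the annulus $L/20\le|X-x_u|\le L/5$ are joined by a path of $O(L)$ lines that stays at distance at least $cL$ from $x_u$. By (7), after subtracting a constant, $\phi=O(1/L)$ on this annulus.

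Let $\eta=\eta_0((X-x_u)/L)$, where $\eta_0$ is smooth, equals $1$ within radius $1/16$, and vanishes beyond radius $1/8$. Then $\nabla\eta=O(L^{-1})$, and harmonicity of $X$ gives $\nabla^*\nabla\eta=O(L^{-2})$. By the product rule,
$$\nabla^*\nabla(\eta\phi)=\nabla^*\delta_u+\varrho,$$
where $\varrho$ is supported in the annulus, sums to zero, and is $O(L^{-3})$.

Regard $\eta\phi$ as a function on $G_L$, and write $\nabla(\eta\phi)-\Pi\delta_u=\nabla\psi$. Then $\nabla^*\nabla\psi=\varrho$. The Poincaré inequality for boxes of $\mathbb Z^2$ transfers to $G$ on slightly enlarged discs. It bounds the $\ell^2$ distance of $\psi$ from a constant, on the disc of radius $L/5$ about $x_u$, by $CL\|\nabla\psi\|_2$. Hence
$$\|\nabla\psi\|_2^2=\langle\psi,\varrho\rangle\le CL\,\|\nabla\psi\|_2\,\|\varrho\|_2 .$$
So $\|\nabla\psi\|_2=O(1/L)$, and $\|\nabla\psi\|_1=O(1)$ because $G_L$ has $O(L^2)$ lines.

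Finally, $\nabla(\eta\phi)$ equals $\Pi^\infty\delta_u$ within distance $L/20$ of $x_u$. Beyond that distance, both it and $\Gamma_{\cdot u}$ are $O(L^{-2})$. The error in (7) is summable, which proves both claims. $\square$

### A.3 Proof of Theorem 4.4

We first treat the linear cascade, by induction on $t$. It suffices to identify the limit of the next generation along any sequence of histories such that:

- the number of failed lines, their types and their failure times are fixed;
- all failed lines satisfy $|x_u|\le L/2$;
- $\varepsilon\log|x_u-x_{u'}|\to d(u,u')\in(0,r)$ for $u\ne u'$.

By Lemma 4.2, replacing $\Pi_{vu}q_u$ by $\Gamma_{vu}f_u/(1-\Pi^\infty_{uu})$ changes the hazards $h_v$ in (5) by $O(\varepsilon)$ in $\ell^1$. We make this replacement.

Define the *scale* of $v$ as $\varepsilon\log\operatorname{dist}(x_v,F_t)$. Since $h_v\le C\varepsilon/(1+\operatorname{dist}(x_v,F_t))^2$, the lines whose scale is below $\delta$, above $r-\delta$, or within $\delta$ of a value of $d$ carry total hazard $O(\delta)+o(1)$.

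Now let $J\subset(0,r)$ be a compact interval that avoids the values of $d$. The relation $d<s$ is the same equivalence relation for all $s\in J$. Fix a class $\mathcal C$, a line $u\in\mathcal C$ and a type $e$. Consider the lines $v$ of type $e$ for which $y=x_v-x_u$ satisfies $\varepsilon\log|y|\in J$. Members of $\mathcal C$ are at distance $o(|y|)$ from $x_u$, and all other failed lines are at distance much greater than $|y|$. Thus, uniformly,
$$\ell_v(F_j)=-\frac A{2\pi}\,\mathrm{Re}\,\frac{M_{\mathcal C}(j)\,z_e}{y^2}+o(|y|^{-2})\qquad(j\le t).$$

Lines of type $e$ form a lattice of density $1/A$. The maximum over $j$ of the main term has gradient $O(|y|^{-3})$, so we may replace the sum by an integral. Polar coordinates and (3) give
$$\sum_v\beta_v\lambda_v(t)\longrightarrow\kappa_e\,|J|\,\frac{|z_e|}{2\pi}\cdot2W_{\mathcal C}(t)=\mu_e\,|J|\,W_{\mathcal C}(t).\tag{8}$$
The same holds at time $t-1$.

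Failures are conditionally independent and $\max_vh_v\to0$. So the triples (scale, class, type) of the new failures converge to a Poisson process of intensity $(W_{\mathcal C}(t)-W_{\mathcal C}(t-1))\,ds\otimes\mu$.

The limiting scales are almost surely distinct, lie in $(0,r)$, and differ from all values of $d$. By the triangle inequality, a new line at scale $s$ from $u$ has limiting distance $\max(s,d(u,u'))$ from an old line $u'$. Its limiting distance from a new line at scale $s'$ from $u'$ is $\max(s,s',d(u,u'))$.

In $H_r$, for almost every $s$, the classes of $d<s$ are exactly the clusters $\mathcal C(u,s)$ with $s_u>s$. We have thus obtained the transition rule of Definition 4.3. New lines lie within $o(L)$ of the seed with probability tending to $1$, which completes the induction.

Next apply Section A.1 with $U=\{u:|x_u|\le L/2\}$. Lemma 4.2 gives $R=O(1)$, while $\bar\beta\to0$ and $|F_t|$ is tight. So the DC and linear cascades agree up to time $t$ with probability tending to $1$.

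For Kirchhoff IC, the same computation applies to each term $(\Pi_{vu}q_u)_+$ separately. It replaces $W_{\mathcal C}(t)$ by $\sum_{u\in\mathcal C\cap F_t}|m_u|$, which gives the stated Galton–Watson process. $\square$

### A.4 Proof of Theorem 4.5

By Section A.3, we may replace the DC cascade by the linear one.

If the grid is aligned, then $W_{\mathcal C}(t)=\sum_{u\in\mathcal C\cap F_t}|m_u|$. So the linear cascade and Kirchhoff IC have the same limiting law of $|F_t|$. One failed set contains the other, so they are equal with probability tending to $1$.

Otherwise, choose types $i,j$ with $\Delta=|m_i|+|m_j|-|m_i+m_j|>0$. For $u$ of type $i$ and $v$ of type $j$, define
$$P_{uv}=\mathbb P(\mathcal V_0=\{u\},\mathcal V_1=\{v\}),\qquad e_{uv}=\mathbb P(\mathcal V_2=\emptyset\mid\mathcal V_0=\{u\},\mathcal V_1=\{v\}).$$
We restrict to $|x_v|\le L/8$, and to $u$ for which $s=\varepsilon\log|x_u-x_v|$ lies in $J_1=[r/5,2r/5]$ or $J_2=[3r/5,4r/5]$.

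At time $1$, the increment of $W$ is $|m_j|$ at scales below $s$, and $|m_j|-\Delta/2$ at scales above $s$. By Section A.3, uniformly,
$$e_{uv}=\exp\big(-r|m_j|+(r-s)\Delta/2\big)+o(1).$$
Its values for $s\in J_1$ and $s\in J_2$ therefore differ by at least a positive constant.

We also have $cL^{-2}\varepsilon(\Pi_{vu})_+\le P_{uv}\le CL^{-2}\varepsilon$. Fix $v$. By the symmetry of $\Pi$ and the computation in (8), each of $J_1$ and $J_2$ contributes at least $cL^{-2}$ to $\sum_uP_{uv}$. Summing over $v$, we get, for any numbers $e_v$,
$$\sum_{u,v}P_{uv}\,|e_{uv}-e_v|\ge c.\tag{9}$$

Now take a memoryless model, and let $Q_{uv}$ and $e'_{uv}$ be the corresponding probabilities. Let $O$ be its random set at time $1$ when $\mathcal V_1=\{v\}$. Then $e'_{uv}=e_v+\delta_{uv}$, where
$$e_v=\mathbb P(O\setminus\{v\}=\emptyset),\qquad\delta_{uv}=\mathbb P(O\setminus\{v\}=\{u\}).$$
Since $\sum_u\delta_{uv}\le1$, we have $\sum_{u,v}P_{uv}\delta_{uv}=O(\varepsilon)$. By (9),
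$$c-O(\varepsilon)\le\sum P_{uv}|e_{uv}-e'_{uv}|\le\sum|P_{uv}e_{uv}-Q_{uv}e'_{uv}|+\sum|P_{uv}-Q_{uv}| .$$
The right side is at most four times the total variation distance. $\square$

### A.5 Proof of Lemma 5.1

We construct all $H_r$ together. Give the root a type and a unit Poisson process of triples $(s,j,h)\in(0,\infty)\times\{0,1,\dots\}\times(0,\infty)$. Recursively, give each triple an independent copy of these data. A triple of $u$ with $s<s_u$ is *accepted* if $h$ is at most the increment of $W_{\mathcal C(u,s)}$ at $j$ steps after the birth of $u$. It then becomes a child of $u$ one step later.

This realizes Definition 4.3, with $H_s=\mathcal C(\mathrm{root},s)$ for $s\le r$. Moreover:

- $H_s$ depends only on the root's type and on its triples of scale below $s$, with their data;
- the accepted pairs $(j,h)$ at scale $s$ have measure $W_s$;
- an accepted triple of scale $s$ attaches a time-shifted independent copy of $H_s$.

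Starting from a finite tree, $s\mapsto H_s$ stays constant until the first triple that this tree accepts, by induction on birth time. So it is a pure jump process until an infinite tree is attached or the jumps accumulate. In either case its size becomes infinite. Hence $\Phi(N_r)-\Phi(1)$ is the sum of the jumps of $\Phi(N_s)$ made from finite states. Taking expectations with the Mecke formula proves the lemma. $\square$

### A.6 Moment Estimates

Let $\Lambda=\max_e|m_e|$, and let $n_t$ be the number of births at time $t$. For almost every $s$, the clusters at scale $s$ partition the tree. So by (4), $n_{t+1}$ is conditionally Poisson with mean at most $r\Lambda n_t$. In particular, $N(t)=n_0+\dots+n_t$ has all moments.

List the moments $m_1,m_2,\dots$ in order of birth, and continue with independent copies if the tree is finite. Each $n_t$ is determined before the types of generation $t$. Hence the sequence is i.i.d., and $N=N_r$ is a stopping time for the filtration that reveals it in this order.

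Put $S_j=\sum_{i\le j}(m_i-\mathbb Em)$ and $D=\sup_{j\le N}|S_j|$. When $N<\infty$, (3) and (4) give
$$\nu N-|S_N|\le W\le\nu N+\pi D,\qquad W\le\textstyle\sum_{i\le N}|m_i|.\tag{10}$$
The inequality of Doob and the identity of Wald give $\mathbb ED^2\le4\sigma^2\chi$.

**Lemma A.1.** *Suppose $\nu=0$ and $N<\infty$ almost surely. With constants independent of $r$:*

(a) $\mathbb EN^{p/2}\le C\,\mathbb EW^p$ *for* $0<p\le1$;

(b) $\mathbb E[W^2/\sqrt N]\le C\,\mathbb E\sqrt N$;

(c) $\mathbb P(N\ge k,\ W\le k^{1/10})\le Ck^{-1/10}$.

*Proof.* The total moment $M(t)$ is a martingale. Its increment $\Delta_t$ has conditional second moment $\sigma^2n_t$ and conditional fourth moment at most $Cn_t^2$.

Fix $x,y>0$ and an integer $T$. Let $\rho$ be the first time with $n_\rho>y$. Let $\tau$ be the minimum of $T$, $\rho-1$, and the first time that $|M(t)|>x$. Since $n_t$ is predictable, $\tau$ is a stopping time, and
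$$\sigma^2\,\mathbb EN(\tau)=\mathbb E|M(\tau)|^2.\tag{11}$$

(a) Take $y=x^2$ and $B\ge1$. If $|\Delta_\tau|\le Bx$, then $|M(\tau)|\le\min(W,(B+1)x)$. Otherwise $|M(\tau)|^2\le4|\Delta_\tau|^4/(Bx)^2$. We have $\mathbb E\sum_{t\le\tau}|\Delta_t|^4\le Cx^2\,\mathbb EN(\tau)$, so for a large constant $B$ the second case can be absorbed into the left side of (11). This gives
$$\mathbb EN(\tau)\le C\,\mathbb E\min(W,x)^2 .$$
Since $W\ge|\Delta_\rho|$, the Paley–Zygmund inequality gives $\mathbb P(\rho<\infty)\le C\,\mathbb P(W\ge\sigma x/2)$. Letting $T\to\infty$,
$$\mathbb P(N>x^2)\le\mathbb P(\rho<\infty)+\mathbb P(W>x)+x^{-2}\sup_T\mathbb EN(\tau)\le C\,\mathbb E\min(W/x,1)^2 .$$
Integrate this against $px^{p-1}dx$.

(b) We have $W\le\pi D$. Splitting according to $2^i\le N<2^{i+1}$ and applying Doob's inequality,
$$\mathbb E[D^2/\sqrt N]\le4\sigma^2\sum_{i\ge0}2^{-i/2}\,\mathbb E\min(N,2^{i+1})\le C\,\mathbb E\sqrt N .$$

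(c) Take $x=k^{1/10}$ and $y=k^{2/5}$. Apply the Berry–Esseen theorem to a nondegenerate projection of $\Delta_\rho$. It gives $\mathbb P(\rho<\infty,\,W\le x)\le Cx/\sqrt y$. Also $|M(\tau)|\le x+\Lambda y$, so (11) and Markov's inequality give $\mathbb P(N\ge k,\,\rho=\infty,\,W\le x)\le Cy^2/k$. $\square$

### A.7 Proof of Theorem 5.2

Write $w(r)=\mathbb EW_r$ and $\chi_2(r)=\mathbb EN_r^2$. All derivatives below are of absolutely continuous functions and are taken almost everywhere.

**Step 1: differential equations.** Let $\chi_T$ and $\chi_{2,T}$ be the first two moments of $N(T)$. In Section A.5, the jump rate of $N(T)$ is at most $\sum_{i\le N(T)}|m_i|$, and each jump is at most an independent copy of $N(T)$. Thus
$$\chi_T'\le a\chi_T^2,\qquad\chi_{2,T}'\le3\Lambda\,\chi_T\,\chi_{2,T}.$$
Let $T\to\infty$. The first inequality shows that $1/\chi$ is $a$-Lipschitz, with $\chi(0)=1$. So $r_c\ge1/a$, and $\chi\uparrow\infty$ at $r_c$ if $r_c$ is finite. The second shows that $\chi_2<\infty$ below $r_c$.

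For $r<r_c$, Lemma 5.1 now gives
$$\chi'=w\chi,\qquad\chi_2'=w\chi_2+2\chi\,\mathbb E[WN].\tag{12}$$
By Wald's identity, $w\ge|\mathbb EM(\infty)|=\nu\chi$. Together with (10), this yields
$$\nu\le\frac w\chi=-\Big(\frac1\chi\Big)'\le\min\Big(a,\ \nu+\frac{2\pi\sigma}{\sqrt\chi}\Big).\tag{13}$$

If $\nu>0$, integrating (13) gives $r_c\le1/\nu$ and $\chi(r)\sim1/(\nu(r_c-r))$. In particular, $r_c=1/a$ for aligned grids.

If the grid is not aligned and $r>0$, then with positive probability $H_r$ has exactly two vertices, with moments in different directions. On this event $W<|m_1|+|m_2|$. So $w<a\chi$ on $(0,r_c)$, and $r_c>1/a$.

**Step 2: the mean in the balanced case.** Let $\nu=0$ and $\psi=\mathbb E\sqrt N$. Lemma A.1(a), (b) and the Cauchy–Schwarz inequality give $c\psi\le w\le C\psi$.

For a small constant $\delta$, choose $k$ with
$$\mathbb E[\sqrt N;N>k]\le\delta\psi\le\mathbb E[\sqrt N;N\ge k].$$
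By Lemma A.1(b) and Cauchy–Schwarz, $\mathbb E[W;N>k]\le\sqrt{C\delta}\,\psi\le w/2$. When $N'\ge N$, we have $\sqrt{N+N'}-\sqrt N\ge(\sqrt2-1)\sqrt{N'}$. So Lemma 5.1 gives
$$\psi'\ge(\sqrt2-1)\,\mathbb E[W;N\le k]\;\mathbb E[\sqrt N;N\ge k]\ge c\psi^2 .$$
It follows that $r_c<\infty$ and $w\le C/(r_c-r)$. By (12), $\chi\le C(r_c-r)^{-\gamma}$ for some $\gamma$, which we may take to be at least $2$.

In the other direction, (13) gives $-(\chi^{-1/2})'\le\pi\sigma$. Integrating from $r$ to $r_c$ proves the lower bound on $\chi$.

**Step 3: lower bounds at criticality.** Let $y=\sqrt{\chi_2/\chi}$. By (10),
$$\mathbb E[WN]\le\nu\chi_2+2\pi\sigma\sqrt{\chi\chi_2},$$
so (12) gives $y'\le\nu\chi y+2\pi\sigma\chi$.

Since $\nu\chi\le w$, this implies $(y/\chi)'\le2\pi\sigma$, and hence $y\le C\chi$. If $\nu=0$, Step 2 gives the stronger bound
$$y(r)\le1+2\pi\sigma\int_0^r\min\big(\chi(r),\,C(r_c-s)^{-\gamma}\big)\,ds\le C\chi(r)^{1-1/\gamma}.$$
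Thus $y\le C\chi^\alpha$, where $\alpha=1$ if $\nu>0$ and $\alpha=1-1/\gamma$ if $\nu=0$.

We have $\min(x,k)\ge x-x^2/(4k)$, and $N_r$ is nondecreasing in $r$. So for every $r<r_c$,
$$\mathbb E\min(N_{r_c},k)\ge\chi(r)\big(1-y(r)^2/(4k)\big).$$
For large $k$, choose $r$ with $C^2\chi(r)^{2\alpha}=k$. We obtain
$$\mathbb E\min(N_{r_c},k)\ge c\,k^{1/(2\alpha)}.\tag{14}$$
This completes part 3. Since $\min(N,k)\le N^pk^{1-p}$, it also shows that
$$\mathbb EN_{r_c}^p=\infty\qquad\text{whenever }1-1/(2\alpha)<p\le1.\tag{15}$$

**Step 4: the critical tail when $\nu>0$.** Divide all scales by $r$. Generation $t+1$ is then Poisson, with intensity $r$ times a measure that depends only on the history and has mass at most $\Lambda n_t$.

Let $r=r_c-\delta$. By the chain rule, the relative entropy of any finite number of generations of $H_r$, with respect to those of $H_{r_c}$, is at most
$$\Lambda\chi(r)\big(r\log(r/r_c)-r+r_c\big)\le\Lambda\chi(r)\,\delta^2/r_c\le C\delta .$$
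Relative entropy dominates $\int(\sqrt{dP}-\sqrt{dQ})^2$. Therefore
$$\mathbb P(N_{r_c}\ge k)\le2\,\mathbb P(N_r\ge k)+C\delta\le\frac C{k\delta}+C\delta .$$
Taking $\delta=k^{-1/2}$ gives the upper bound. Combined with (14), it gives, for $0<\zeta<1$,
$$c\sqrt k\le\mathbb E\min(N_{r_c},k)\le C\sqrt{\zeta k}+k\,\mathbb P(N_{r_c}\ge\zeta k).$$
A small fixed $\zeta$ yields the matching lower bound. This completes part 2.

**Step 5: survival above $r_c$.** Suppose that $r>r_c$ and $N_r<\infty$ almost surely. Let $g(s)=\mathbb E\min(N_s,2k)$. From a state with $N_s\le k$, a jump increases $\min(N_s,2k)$ by at least $\frac12\min(N_s',2k)$. So Lemma 5.1 gives
$$g'(s)\ge\tfrac12\,\mathbb E[W_s;N_s\le k]\,g(s).$$
Since $1\le g\le2k$, we conclude that
$$\int_0^r\mathbb E[W_s;N_s\le k]\,ds\le2\log(2k).$$
Sum this over $k=2^i$ with weights $k^{-\delta}$, for each rational $\delta>0$. There is then some $s\in(r_c,r)$ at which
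$$\mathbb E[WN^{-\delta}]<\infty\qquad\text{for every }\delta>0.\tag{16}$$
We work at this $s$, where (15) holds by monotonicity.

If $\nu>0$, then (10) gives $W\ge\nu N/2-Y$, where $Y=\sup_{j\ge0}(|S_j|-\nu j/2)$. By Hoeffding's inequality, $Y$ is integrable. So (16) gives $\mathbb EN^{3/4}<\infty$, contradicting (15).

If $\nu=0$, then Lemma A.1(c) and (16) give
$$\mathbb P(k\le N<2k)\le Ck^{-1/10}+k^{-1/10}\,\mathbb E[W;N<2k]\le Ck^{-1/11}.$$
Since $N<\infty$ almost surely, $\mathbb EN^{1/12}<\infty$. For any $p<1$ and small enough $\delta$, Hölder's inequality now gives
$$\mathbb EW^p\le\big(\mathbb E[WN^{-\delta}]\big)^p\,\big(\mathbb EN^{\delta p/(1-p)}\big)^{1-p}<\infty .$$
By Lemma A.1(a), $N$ has finite moments of every order below $1/2$. This contradicts (15), because $\alpha<1$.

Hence $\mathbb P(N_r=\infty)>0$ for every $r>r_c$, which completes part 1. $\square$
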